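# EXACT UNIFORM RATES, ON INTERIOR INTERVALS, FOR THE MAXIMUM LIKELIHOOD ESTIMATOR OF AN ARBITRARY INCREASING FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a distribution is known only to have an increasing failure rate $r$, the natural estimator of $r$ is the maximum likelihood estimator $\hat r_n$ of Grenander [8]. Marshall and Proschan ([11], Theorem 4.1) prove, with no further assumption, that for each $t$

$$r(t-)\le \liminf \hat r_n(t)\le \limsup \hat r_n(t)\le r(t+)\quad\text{with probability one.}\tag{1.1}$$

We determine the exact rate of this convergence for every increasing $r$, simultaneously for all $t$ in a compact interval $[a,b]$ interior to the support. The error is measured by an information number $K(t,\lambda)$ which vanishes just when $r(t-)\le\lambda\le r(t+)$. We show that

$$\limsup_{n\to\infty}\frac{n\sup_{a\le t\le b}K(t,\hat r_n(t))}{\log m_n+\log\log n}=1\quad\text{with probability one,}$$

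where $m_n$ is an explicit integral depending on $r$. Jumps, flat stretches and singular parts are all allowed. For $r$ continuous on $[a,b]$ we also find the exact almost sure upper rate of $\sup_{[a,b]}|\hat r_n-r|$. Neither rate can be improved, even in the constant, within the class of regular estimators defined in Section 5.

The closest earlier result is that of Durot, Kulikov and Lopuhaä [7], who obtain a Gumbel limit for the supremum error of estimators of Grenander type. They require a derivative which is Hölder continuous and bounded away from zero. Under those conditions their theorem gives second order terms and permits intervals approaching the boundary; we treat neither question. At a single point with nonzero derivative, Prakasa Rao [12] finds the limit distribution of $\hat r_n(t)$, and Dümbgen, Wellner and Wolff [6] prove a law of the iterated logarithm for the estimator of a decreasing density. Without smoothness, Cator [2] obtains pointwise orders of convergence for monotone least squares. Yang and Barber [13] give simultaneous upper bounds in monotone regression, with a penalty of order $\log n$ for every function. The present results identify, for each failure rate, the penalty actually incurred and its constant.

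**2. Properties of the information, and formulation of the problem.** Let $F$ have support $[\alpha,\beta]$, $-\infty\le\alpha<\beta\le\infty$, and put $S=1-F$, $R=-\log S$. We call $F$ IFR if $R$ is convex on $(-\infty,\beta)$, and we take $r$ to be the right derivative of $R$. On $(\alpha,\beta)$, $r$ is positive, finite and increasing, and $F$ has density $f=rS$. There may be an atom at $\beta$. Monotonicity is always meant in the wide sense.

Let $\xi_1,\xi_2,\dots$ be independent with IFR distribution $F$. Write $X_1\le\dots\le X_n$ for the first $n$ of them in order, $\nu_n(A)$ for the number of these in $A$, and $Y_n(x)=\nu_n[x,\infty)$. The estimator $\hat r_n$ is $0$ for $t<X_1$, is $\infty$ for $t\ge X_n$, and otherwise is given by ([11], (3.6))

$$\hat r_n(t)=\min_{j>i}\,\max_{k\le i}\ (j-k)\Big/\int_{X_k}^{X_j}Y_n(x)\,dx,\qquad X_i\le t<X_{i+1}.\tag{2.1}$$

Let $\psi(y)=y\log y-y+1$. For $\alpha<t<\beta$ and $0\le\lambda<\infty$ define $K=K^++K^-$, where

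$$K^+(t,\lambda)=\int_{(t,\beta)\cap\{r<\lambda\}}\psi(\lambda/r)\,dF,\qquad K^-(t,\lambda)=\int_{(\alpha,t)\cap\{r>\lambda\}}\psi(\lambda/r)\,dF.$$

Put $K=\infty$ if $\lambda<0$ or $\lambda=\infty$. We write $K_G$ when $F$ is replaced by $G$. The least change in $r$ which keeps it increasing and makes it pass through $\lambda$ at $t$ is to flatten it at that level. The Kullback–Leibler number of the resulting distribution $G$ is $\int\psi(r_G/r)\,r\,(1-G)\,dx$, and $K(t,\lambda)$ is this integral with $1-F$ in place of $1-G$.

The function $K(t,\cdot)$ is convex and vanishes exactly on $[r(t-),r(t+)]$. At most one of $K^\pm$ is nonzero. Also $K^+$ decreases in $t$ and increases in $\lambda$, while $K^-$ does the reverse.

Fix $\alpha<a<b<\beta$, and fix $h_0>0$ with $J=[a-2h_0,b+2h_0]\subset(\alpha,\beta)$. Our problem is to find the size of

$$\Delta_n=\sup_{a\le t\le b}K(t,\hat r_n(t)).$$

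Let $\Lambda=[r_*,r^*]$, where $r_*=\frac12r(a-2h_0)$ and $r^*=2r(b+2h_0)$. The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise stated they depend only on $F,a,b,h_0$ and the $\epsilon$ under discussion. For $x\in J$ and $\lambda\in\Lambda$,

$$c(\lambda-r(x))^2\le\psi\Big(\frac{\lambda}{r(x)}\Big)f(x)\le C(\lambda-r(x))^2,\qquad \Big|\frac{\partial}{\partial\lambda}\psi\Big(\frac{\lambda}{r(x)}\Big)\Big|\le C|\lambda-r(x)|.\tag{2.2}$$

For $t\in[a,b]$ and $\lambda\in\Lambda$ we also have

$$K(t,\lambda)\le\psi(\lambda/r(t))\le C(\lambda-r(t))^2,\qquad K(t,r_*)\ge c,\qquad K(t,r^*)\ge c.\tag{2.3}$$

For real $n\ge1$ and $t\in[a,b]$, define

$$h_n(t)=\sup\{h\in(0,h_0]:\ nh[r(t+h)-r(t-h)]^2\le1\},\qquad m_n=\int_a^b\frac{dt}{h_n(t)}.$$

Thus $h_n(t)$ is the distance from $t$ over which $n$ observations cannot tell $r$ from a constant, and $m_n$ counts such stretches.

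LEMMA 2.1. (i) *The function $h_n$ is positive and $|h_n(t)-h_n(t')|\le|t-t'|$. With $h=h_n(t)$, the oscillation of $r$ on $(t-h,t+h)$ is at most $(nh)^{-1/2}$. If $h<h_0$, then $r(t+2h)-r(t-2h)\ge(nh)^{-1/2}$.*

(ii) *If $N\le n$, then $m_N\le m_n\le(n/N)m_N$.*

(iii) *If $r$ is constant on an open interval containing $[a,b]$, then $m_n$ is bounded. Otherwise $m_n\to\infty$.*

(iv) *$n^{-1/3}m_n\to\int_a^b(2r')^{2/3}\,dt$, where $r'$ is the almost everywhere derivative.*

PROOF. The difference $r(t+h)-r(t-h)$ is bounded and increasing in $h$. The interval of radius $h-|t-t'|$ about $t'$ lies in that of radius $h$ about $t$. These facts give (i). The first also gives $h_n\le h_N\le(n/N)h_n$, and so (ii).

The first part of (iii) is clear. In the other case some $t\in[a,b]$ has no neighborhood on which $r$ is constant. Then $h_n(t)\to0$, and $m_n\ge\int_a^b[h_n(t)+|x-t|]^{-1}dx\to\infty$.

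For (iv), put $g_n=1/(n^{1/3}h_n)$, so that $g_n\to(2r')^{2/3}$ wherever $r$ is differentiable. Let $y>1/h_0$ and $h=n^{-1/3}/y$. If $g_n(t)>y$, then $r(t+h)-r(t-h)>(nh)^{-1/2}$. The integral of this difference over $[a,b]$ is at most $Ch$, so $\{g_n>y\}$ has measure at most $Cy^{-3/2}$. Hence the $g_n$ are uniformly integrable.||

**3. Derivation of the inequalities.** As in [11], we pass to exponential variables. Let $Z_1,Z_2,\dots$ be independent and standard exponential. We may take $\xi_i=R^{-1}(Z_i)$ if $Z_i<R(\beta-)$, and $\xi_i=\beta$ otherwise. A function on $(\alpha,\beta)$ will also be regarded as a function of $s=R(x)$; then $dF$ becomes $e^{-s}ds$.

Suppose that $g$ and $\varphi$ are bounded on $[0,\infty)$, that $\varphi(s)\ge-\frac12$ for large $s$, and that $\Phi(s)=\int_0^s\varphi$. Since $\int_0^\infty(1+\varphi)e^{-\Phi(s)-s}ds=1$,

$$E\exp[g(Z_1)-\Phi(Z_1)]=1+\int_0^\infty(e^g-1-\varphi)\,e^{-\Phi(s)-s}\,ds.\tag{3.1}$$

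The first lemma is a form of Groeneboom's switching relation [9].

LEMMA 3.1. *Let $\alpha<t<\beta$ and $0<\lambda<\infty$. If $\hat r_n(t)\ge\lambda$, there is an observation $u\le t$ with $\nu_n[u,x)\ge\lambda\int_u^xY_n$ for all $x>u$. If $\hat r_n(t)\le\lambda$, there is an observation $v>t$ with $\nu_n[x,v)\le\lambda\int_x^vY_n$ for all $x<v$.*

PROOF. If $t\ge X_n$ take $u=X_n$, and if $t<X_1$ take $v=X_1$. Otherwise (2.1) is the slope of a segment of the convex minorant of the points $(\int_{X_1}^{X_j}Y_n,\ j)$. The ends of this segment correspond to observations $u\le t<v$. The function $\nu_n(-\infty,x)-\hat r_n(t)\int_{X_1}^xY_n$ is left continuous, decreases between observations and before $X_1$, and is constant after $X_n$. It therefore attains its minimum at both $u$ and $v$, which gives both assertions.||

We say that an estimate of $r(t)$ *reaches* $\lambda$ if $\lambda$ lies between $r(t)$ and the estimate, endpoints included. To bound the probability of this event we integrate the inequalities of Lemma 3.1 against a monotone weight. That device is used for a deterministic variational problem in [6], Lemma 3.

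THEOREM 3.2. *Let $0<\epsilon,\kappa<1$. There are $c,C$, depending only on $\epsilon$ and $\kappa$, such that if $F$ is IFR, $\alpha<t<\beta$, and*

$$S(t)\ge\kappa,\qquad\kappa\le\lambda/r(t)\le1/\kappa,\tag{3.2}$$

*then for every integer $N\ge1$,*

$$P\{\hat r_n(t)\text{ reaches }\lambda\text{ for some }n\in[N,2N]\}\le C\exp[-(1-\epsilon)N\min\{K(t,\lambda),c\}].$$

PROOF. In this proof constants depend only on $\epsilon,\kappa$. It suffices to take $\epsilon<\frac12$ and obtain the factor $1-2\epsilon$. We may assume $\gamma=|\log(\lambda/r(t))|>0$. Put $\tau=R(t)$. Both $\gamma$ and $\tau$ are at most $\log(1/\kappa)$.

If $\lambda>r(t)$ (the upper case), let $g(x)=\log^+[\lambda/r(\max(x,t))]$, with $g=0$ for $s\ge R(\beta-)$, and let $A_0=[\tau,\infty)$. If $\lambda<r(t)$ (the lower case), let $g(x)=-\log^+[r(\min(x,t))/\lambda]$, with $g=-\gamma$ for $s\ge R(\beta-)$, and let $A_0=[0,\tau]$. In both cases $g$ is decreasing, $|g|\le\gamma$ with equality outside $A_0$, and $\lambda g\ge ge^gr$ on $(\alpha,\beta)$. For $A\subset[0,\infty)$ put

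$$V_n(A)=\sum_{i\le n}\Big[g(Z_i)1_A(Z_i)-\int_{A\cap[0,Z_i]}ge^g\,ds\Big],\qquad\Psi(A)=\int_A\psi(e^g)e^{-s}\,ds.$$

Then $\Psi(A_0)=K(t,\lambda)$. Suppose that $\hat r_n(t)$ reaches $\lambda$. Apply Lemma 3.1 to the intervals $\{|g|>y\}\cap[u,\beta)$ in the upper case, or $\{|g|>y\}\cap(\alpha,v)$ in the lower case, and integrate over $y>0$. Since $\lambda g\ge ge^gr$, we obtain

$$V_n(A)\ge0\quad\text{for some interval }A\supset A_0.\tag{3.3}$$

We claim that there is a constant $c_0>0$ such that, for each fixed interval $A\supset A_0$,

$$E\exp V_1(A)\le1-(1-\epsilon)\min\{\Psi(A),c_0\}.\tag{3.4}$$

By (3.1), $1-E\exp V_1(A)=\int_A\psi(e^g)e^{-\Phi(s)-s}ds$, where $\Phi(s)=\int_{A\cap[0,s]}ge^g$. In the lower case $\Phi\le0$, and (3.4) follows. In the upper case $\psi(e^g)$ is decreasing, so the initial segment of $A$ of length $\log(2/\epsilon)$ carries at least the fraction $1-\epsilon/2$ of $\Psi(A)$. It therefore contains an initial segment $A'$ with $\Psi(A')=(1-\epsilon/2)\min\{\Psi(A),c_0\}$. On $A'$ we have $e^{-s}\ge\kappa\epsilon/2$ and $\psi(e^g)\ge g^2/2$. By Schwarz's inequality, $\Phi\le Cc_0^{1/2}\le\epsilon/2$ on $A'$ if $c_0$ is small. This proves (3.4).

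Let $p_0$ be the probability that $Z_1\notin A_0$. Divide the complement of $A_0$ into $Q=\lceil N\gamma^2p_0\rceil$ intervals $B_0,\dots,B_{Q-1}$ of equal probability $p$, numbered outward from $\tau$. Then $p\le1/(N\gamma^2)$, and $p\ge1/(2N\gamma^2)$ if $Q\ge2$. Put $A_k=A_0\cup B_0\cup\dots\cup B_{k-1}$ and $z=N\min\{K(t,\lambda),c\}$. Each $B_k$ contributes $p\,\psi(e^{\pm\gamma})$ to $\Psi$, and $Q-1\le N\gamma^2$. Hence, for $c\le c_0/2$ and a small constant $c_1>0$,

$$N\min\{\Psi(A_k),c_0\}\ge z_k\equiv z+c_1k,\qquad0\le k<Q.$$

Let $M_n(I)=\sum_{i\le n}[1_I(Z_i)-|I\cap[0,Z_i]|]$, where the inner bars denote length. For an interval $I\subset B_k$ we have $V_n(I)\le\gamma|M_n(I)|$, because $ge^g\ge g$. Thus (3.3) implies that, for some $k<Q$,

$$V_n(A_k)\ge-\epsilon z_k\qquad\text{or}\qquad\sup_s|M_n(B_k\cap[0,s])|\ge\epsilon z_k/(2\gamma).\tag{3.5}$$

By (3.4), $\exp V_n(A_k)$ is a supermartingale in $n$. So the first event occurs for some $n\ge N$ with probability at most $e^{-(1-2\epsilon)z_k}$.

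For the second event, $M_n(B_k\cap[0,s])$ is a martingale in each of $n$ and $s$. Doob's inequalities, applied first in $n$ and then in $s$ as in [1], give

$$P\Big\{\max_{n\le2N}\sup_s\theta M_n(B_k\cap[0,s])\ge y\Big\}\le4e^{-y}\big[Ee^{\theta M_1(B_k)}\big]^{2N}.$$

Take $\theta=\pm2\gamma/\epsilon$ if $B_k$ is bounded, and $\theta=\pm\min(2\gamma/\epsilon,\frac12)$ otherwise. A bounded $B_k$ has length at most $\log(2/\kappa)$. With $s_k$ the left end of $B_k$, (3.1) gives in either case

$$Ee^{\theta M_1(B_k)}=1+(e^\theta-1-\theta)\int_{B_k}e^{-\theta(s-s_k)-s}ds\le1+C\theta^2p\le1+C/N.$$

Hence the second event in (3.5) occurs for some $n\le2N$ with probability at most $Ce^{-z_k}$, unless $B_k$ is unbounded and $\gamma>\epsilon/4$. In that exceptional case $k=Q-1\ge N\epsilon^2\kappa/16-1$. The bound is then $C\exp[-\epsilon z_k/(4\gamma)]$, which is at most $Ce^{-z}$ if $c$ is small. Summation over $k$ completes the proof.||

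For lower bounds we use flattened alternatives, as Dümbgen [4] does for confidence bands in white noise. Given $u\in J$ and $\mu\in\Lambda$, let $G$ be the IFR distribution with failure rate $\min(r,\mu)$ on $(\alpha,u)$ and $\max(r,\mu)$ on $[u,\beta)$, any remaining mass being at $\beta$. Put $w=r_G/r-1$, with $w=0$ for $s\ge R(\beta-)$, and

$$W(s)=\int_0^sw,\qquad L_n=\prod_{i\le n}(1+w(Z_i))e^{-W(Z_i)}.$$

Under $L_n\,dP$, the variables $\xi_1,\dots,\xi_n$ are a sample from $G$. We have $r_*/r^*\le1+w\le r^*/r_*$, and so

$$\int w^2\,dF\le C\int\psi(1+w)\,dF=CK(u,\mu).\tag{3.6}$$

LEMMA 3.3. (i) *For two such alternatives and $n\le n'$, $EL_nL'_{n'}\le\exp(Cn\int|ww'|\,dF)$.*

(ii) *For each $\epsilon>0$ there is $\eta>0$ such that $K(u,\mu)\le\eta$ implies*

$$E[L_n;\,L_n>e^y]\le\exp\{-\eta[y-(1+\epsilon)nK(u,\mu)]\}.$$

PROOF. Since $w<0$ only within $[0,R(b+2h_0)]$, (3.6) gives $-W\le CK(u,\mu)^{1/2}\le C$. By (3.1), $EL_1L_1'=1+\int ww'e^{-W-W'-s}ds$, and (i) follows.

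For (ii) let $p=1+\eta$. Comparison of second derivatives in $w$ shows that

$$(1+w)^p-1-pw\le\eta p\,(r^*/r_*)^\eta\,\psi(1+w).$$

Also $e^{-pW}\le\exp(C\eta^{1/2})$. For small $\eta$, (3.1) now gives $EL_1^p\le1+\eta(1+\epsilon)K(u,\mu)$. Finally $E[L_n;L_n>e^y]\le e^{-\eta y}EL_n^p$.||

The next lemma is the usual truncated second moment argument for an average of likelihood ratios; compare [5].

LEMMA 3.4. *Let $L^{(j)}\ge0$ be finitely many random variables, and $B_j$ events, such that $L^{(j)}\le e^{y_j}$ on $B_j$, $E[L^{(j)};B_j]\ge1-p\ge0$, and $EL^{(i)}L^{(j)}\le1+q$ for $i\ne j$, where $q\ge0$. With $\sigma=\sum e^{-y_j}$,*

$$P\Big(\bigcup B_j\Big)\ge(1-p)^2/(1+q+\sigma^{-1}).$$

PROOF. The variable $U=\sigma^{-1}\sum e^{-y_j}L^{(j)}1_{B_j}$ has $EU\ge1-p$ and $EU^2\le1+q+\sigma^{-1}EU$. Now $P\{U>0\}\ge(EU)^2/EU^2$, and $v^2/(1+q+v/\sigma)$ increases with $v\ge0$.||

A *probe* is a quadruple $(t,\lambda,u,\mu)$ with $t\in[a,b]$, $u\in J$ and $\lambda,\mu\in\Lambda$, such that either

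$$u<t,\quad r(t)<\lambda<\mu,\qquad\text{or}\qquad u>t,\quad\mu<\lambda<r(t).$$

It *succeeds* at time $n$ if $\hat r_n(t)>\lambda$ in the first case, or $\hat r_n(t)<\lambda$ in the second. Its alternative $G$ has failure rate $\mu$ at $t$ and between $t$ and $u$. Since $1-G\ge S^{r^*/r_*}$, the triple $G,t,\lambda$ satisfies (3.2) with one $\kappa$ for all probes, and

$$K_G(t,\lambda)\ge c|t-u|(\mu-\lambda)^2.\tag{3.7}$$

When $G$ is the true distribution, the probe fails exactly when $\hat r_n(t)$ reaches $\lambda$.

LEMMA 3.5. *Fix $\epsilon>0$. For each large $n$, let there be given finitely many probes $(t_j,\lambda_j,u_j,\mu_j)$ and numbers $y_j$ such that, uniformly in the indices as $n\to\infty$,*

(a) $n|t_j-u_j|(\mu_j-\lambda_j)^2\to\infty$;

(b) $nK(u_j,\mu_j)\le C\log n$ *and* $y_j-(1+\epsilon)nK(u_j,\mu_j)\to\infty$;

(c) $n\int|w_iw_j|\,dF\to0$ *for* $i\ne j$.

*Let $\sigma_n=\sum e^{-y_j}$, and let $\mathcal A_n$ be the event that one of these probes succeeds at time $n$. If $\sigma_n\to\infty$, then $P(\mathcal A_n)\to1$. If $\sigma_n\ge1/\log n$ for all large $n$, then $P(\limsup\mathcal A_n)=1$.*

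PROOF. Let $B_j$ be the event that probe $j$ succeeds and $L_n^{(j)}\le e^{y_j}$. By Theorem 3.2, (3.7) and Lemma 3.3(ii), $E[L_n^{(j)};B_j]\to1$ uniformly. Lemmas 3.3(i) and 3.4 give the first assertion.

For the second we pool different sample sizes, in the manner of [10]. Let $n_k=(k!)^4$, so that $\log n_k\le4k\log k$ and $\sum\sigma_{n_k}=\infty$. For probes belonging to $n_k$ and $n_l$ with $k<l$, Schwarz's inequality, (3.6) and (b) give

$$n_k\int|ww'|\,dF\le C(n_k/n_l)^{1/2}\log n_l\le C(\log l)/l.$$

Apply Lemma 3.4 to all the probes with $k_0\le k\le k_1$, and let $k_1\to\infty$. We get $P(\bigcup_{k\ge k_0}\mathcal A_{n_k})\ge(1-p)^2/(1+q)$, where $p,q\to0$ as $k_0\to\infty$.||

**4. The exact rate of consistency.** Write $\ell_n=\log m_n+\log\log n$. A norming of this form is familiar from the increments of Brownian motion [3]. Here the length of the relevant increments varies from point to point and is determined by $r$. By Lemma 2.1(iv), $\ell_n\le\log n$ for large $n$.

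THEOREM 4.1. *Let $F$ be any IFR distribution and let $\alpha<a<b<\beta$.*

(i) *With probability one, $\limsup n\Delta_n/(\log m_n+\log\log n)=1$.*

(ii) *Unless $r$ is constant on an open interval containing $[a,b]$, $n\Delta_n/\log m_n\to1$ in probability.*

(iii) *If $\log m_n/\log\log n\to\infty$, then $n\Delta_n/\log m_n\to1$ with probability one.*

PROOF. Fix $0<\epsilon<\frac16$. Let $N_0$ be large and $N_{k+1}=\lfloor(1+\epsilon)N_k\rfloor$.

*Upper bounds.* We first show that, for large $N$ and $1\le z\le2\log N$,

$$P\{N\Delta_n>z\text{ for some }n\in[N,2N]\}\le Czm_Ne^{-(1-\epsilon)z}.\tag{4.1}$$

Since $m_N\ge c$, we may assume that $z$ exceeds any given constant. By (2.3) there are $\lambda^\pm(t)\in\Lambda$ with $NK^\pm(t,\lambda^\pm(t))=z$. Write $h=h_N(t)$. By (2.2) and Lemma 2.1(i),

$$z\ge cNh\big(|\lambda^\pm(t)-r(t)|-(Nh)^{-1/2}\big)_+^2,$$

and hence

$$(\lambda^\pm(t)-r(t))^2\le Cz/(Nh_N(t)).\tag{4.2}$$

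Put $t_0=a$ and $t_{j+1}=\min\{b,\ t_j+h_N(t_j)/(2z)\}$, stopping at $b$. On $[t_j,t_{j+1}]$ the ratio $h_N/h_N(t_j)$ lies between $\frac12$ and $\frac32$. So there are at most $3zm_N+1$ intervals.

Suppose that $NK(t,\hat r_n(t))>z$ for some $t\in[t_j,t_{j+1}]$. The monotonicity of $K^\pm$ and $\hat r_n$ then gives

$$\hat r_n(t_{j+1})\ge\lambda^+(t_j)\qquad\text{or}\qquad\hat r_n(t_j)\le\lambda^-(t_{j+1}).$$

By (2.2) and (4.2), both $NK^+(t_{j+1},\lambda^+(t_j))$ and $NK^-(t_j,\lambda^-(t_{j+1}))$ are at least $z-C>0$. Theorem 3.2 now yields (4.1).

For $z=(1+3\epsilon)\ell_N$, the right side of (4.1) is at most $C(\log N)^{-1-\epsilon/2}$. This is summable along $N_k$. By the Borel–Cantelli lemma, the upper limit in (i) is at most $(1+\epsilon)(1+3\epsilon)$. The same argument gives the upper bound in (iii). For (ii) take $z=(1+3\epsilon)\log m_N$, which tends to infinity by Lemma 2.1(iii).

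*Construction of probes.* Let $z=z(n)\to\infty$ with $z\le\log n$. For large $n$ we construct at least $cm_n/z^2$ probes satisfying

$$nK(t_j,\lambda_j)=z,\qquad nK(u_j,\mu_j)\le(1+\epsilon)z,\qquad n|t_j-u_j|(\mu_j-\lambda_j)^2\ge cz,\tag{4.3}$$

$$n\int|w_iw_j|\,dF\le Cze^{-z/2}\qquad(i\ne j).\tag{4.4}$$

If $r$ equals a constant $\rho$ on $[a-d,b+d]$, where $0<d\le h_0$, one probe is enough. Define $D>0$ by $nK(a,\rho+D)=z$. Then $c\le nD^2/z\le C$. The probe $(a,\ \rho+D,\ a-\eta d,\ \rho+(1+\eta)D)$ has $nK(u,\mu)\le z+C\eta nD^2$, and so satisfies (4.3) for a small fixed $\eta>0$.

In the remaining case $m_n\to\infty$. Let $\Gamma$ be a large constant, $n'=n/(\Gamma z)$ and $H(t)=h_{n'}(t)$. Let $T$ be the set of $t\in[a,b]$ with $H(t)<h_0$ and $\min(t-a,b-t)\ge H(t)/2$. Where $t-a<H(t)/2$, the Lipschitz property gives $t-a<H(a)$ and $H(t)>2H(a)/3$. The corresponding statement holds at $b$. Hence, by Lemma 2.1(ii), for large $n$,

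$$\int_T\frac{dt}{H(t)}\ge m_{n'}-3-\frac{b-a}{h_0}\ge\frac{m_n}{2\Gamma z}.\tag{4.5}$$

Fix $t\in T$. Write $H=H(t)$ and $D=\frac12(n'H)^{-1/2}$, so that $nHD^2=\Gamma z/4$. By Lemma 2.1(i), the oscillation of $r$ on $(t-H,t+H)$ is at most $2D$, and either $r(t+2H)\ge r(t)+D$ or $r(t-2H)\le r(t)-D$.

In the first case put $t'=t-H/2$. Integration of (2.2) over $(t',t)$ gives $nK(t',r(t)+D/2)\ge c\Gamma z$, with $c$ independent of $\Gamma$. Fix $\Gamma\ge1/c$. There is then a $\lambda\in(r(t'),\,r(t)+D/2]$ with $nK(t',\lambda)=z$. For $0<\eta<\frac12$ put

$$u=t'-\eta H,\qquad\mu=\lambda+\eta D.$$

Since $\mu\le r(t+2H)$, the alternative changes $r$ only within $[t-2H,t+2H]$, and there by at most $3D$. By (2.2),

$$nK(u,\mu)-nK(t',\lambda)\le C\eta nHD^2\le\epsilon z$$

for a small fixed $\eta$. Also $n|t'-u|(\mu-\lambda)^2=\eta^3\Gamma z/4$. Thus $(t',\lambda,u,\mu)$ satisfies (4.3). In the second case the same estimates apply to $t'=t+H/2$, $\lambda\in[r(t)-D/2,\,r(t'))$, $u=t'+\eta H$ and $\mu=\lambda-\eta D$. In both cases

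$$|w|\le C\,(z/nH)^{1/2}\,1_{[t-2H,\,t+2H]}.\tag{4.6}$$

It remains to select the points $t$. For each integer $i$ let $T_i=\{t\in T:e^{-i-1}<H(t)\le e^{-i}\}$. Choose in $T_i$ a maximal set of points at mutual distances greater than $4e^{-i}$. It has at least $(8e)^{-1}\int_{T_i}dt/H$ elements. Retain only those $i$ in one residue class modulo $\lceil z\rceil+1$, namely the class giving the most points. By (4.5), at least $cm_n/z^2$ points remain. For any two of them, either the intervals in (4.6) are disjoint or their lengths have ratio at least $e^z$. So (4.6) gives (4.4).

*Lower bounds.* If one of these probes succeeds, then $n\Delta_n\ge z$. With $y_j=(1+5\epsilon)z$, conditions (a)–(c) of Lemma 3.5 hold.

For $z=(1-6\epsilon)\ell_n$ we have $y_j\le(1-\epsilon)\ell_n$, and so

$$\sigma_n\ge\frac{c\,e^{\epsilon\ell_n}}{\ell_n^2\log n}\ge\frac1{\log n}$$

for large $n$. Thus $n\Delta_n\ge(1-6\epsilon)\ell_n$ infinitely often with probability one, which completes (i). For $z=(1-6\epsilon)\log m_n$ we have $\sigma_n\ge cm_n^\epsilon/(\log m_n)^2\to\infty$, which completes (ii).

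For (iii), write $N=N_k$ and $N'=N_{k+1}$. Take the probes for sample size $N$, with $z=(1-6\epsilon)\log m_N$. Let $B_j$ be the event that probe $j$ succeeds at every $n\in[N,N']$ and that $L_{N'}^{(j)}\le e^{(1+5\epsilon)z}$. Since $1+5\epsilon-(1+\epsilon)^3\ge\epsilon$, Theorem 3.2 and Lemma 3.3 allow us to apply Lemma 3.4 with $p$, $q$ and $\sigma^{-1}$ all at most $Cm_N^{-c}$. Therefore

$$P\{n\Delta_n<(1-6\epsilon)\log m_N\text{ for some }n\in[N,N']\}\le Cm_N^{-c}.$$

Under the hypothesis of (iii) this is summable in $k$. Since $m_n\le2m_N$ for $n\in[N,N']$, the result follows.||

In particular $\Delta_n\to0$ with probability one. This gives (1.1) at all interior points, and at the endpoints by monotonicity.

COROLLARY 4.2. *For every IFR distribution, $\limsup n\Delta_n/\log n\le\frac13$ with probability one. If $r'>0$ on a subset of $[a,b]$ of positive Lebesgue measure, then $n\Delta_n/\log n\to\frac13$ with probability one.*

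PROOF. Combine Theorem 4.1 with Lemma 2.1(iv).||

COROLLARY 4.3. *If $r$ is continuously differentiable in a neighborhood of $[a,b]$, then with probability one*

$$\Big(\frac n{\log n}\Big)^{1/3}\sup_{[a,b]}|\hat r_n-r|\ \to\ \max_{[a,b]}\Big(\frac{2rr'}{S}\Big)^{1/3}.$$

PROOF. We use $\psi(1+y)\sim y^2/2$. For each $\eta>0$, uniformly on $[a,b]$ as $\delta\downarrow0$,

$$K(t,r(t)\pm\delta)\ge(1-o(1))\frac{S(t)\delta^3}{6r(t)(r'(t)+\eta)}.$$

The upper bound follows from Corollary 4.2. On a compact interval where $r'>0$, $K(t,r(t)\pm\delta)\sim S\delta^3/(6rr')$ uniformly. If the maximum is positive, the lower bound follows on applying Corollary 4.2 to short subintervals containing a maximizing point.||

The constant agrees with the one found in probability in [7] for derivatives bounded away from zero.

**5. Comparison between $\hat r_n$ and other estimators.** Some restriction on competitors is necessary, since the estimator which always guesses a particular $r$ makes no error at that $r$. Call a sequence of estimators $\tilde r_n$ *regular* if

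$$P_{G_n}\{\tilde r_n(t_n)\text{ reaches }\lambda_n\}\to0$$

whenever the IFR distributions $G_n$, points $t_n$ and levels $\lambda_n$ satisfy (3.2) with a fixed $\kappa$ and $nK_{G_n}(t_n,\lambda_n)\to\infty$. This condition concerns one point at a time and prescribes no constant. By Theorem 3.2, $\hat r_n$ is regular.

THEOREM 5.1. *Let $\tilde r_n$ be regular, let $F$ be IFR, let $\alpha<a<b<\beta$, and put $\tilde\Delta_n=\sup_{[a,b]}K(t,\tilde r_n(t))$. Then $\limsup n\tilde\Delta_n/\ell_n\ge1$ with probability one. If $m_n\to\infty$, then for each $\epsilon>0$ we have $\tilde\Delta_n\ge(1-\epsilon)\Delta_n$ with probability tending to one.*

PROOF. The proof of Lemma 3.5 uses only one property of the estimator: each probe succeeds under its own alternative with probability tending to one, uniformly over the probes. By (3.7) and (a), every regular estimator has this property. The probes of Section 4 do not depend on the estimator. Hence the lower bounds in Theorem 4.1(i) and (ii) hold for $\tilde\Delta_n$. The last assertion follows from the upper bound in (ii).||

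Thus, at each IFR distribution, $\hat r_n$ is to first order best among regular estimators for the error $\Delta_n$.

**6. Continuous failure rate.** For continuous $r$, Corollary 4.3(i) of [11] gives $\sup_{[a,b]}|\hat r_n-r|\to0$. The rate does not follow from Theorem 4.1 alone, since this supremum may be governed by a few steep places. It does follow from the inequalities of Section 3.

For $\delta>0$ let $K_*(t,\delta)=\min\{K(t,r(t)+\delta),\,K(t,r(t)-\delta)\}$. The *$(n,\delta)$-grid* consists of the points $t_j$, including $a$ and $b$, which divide $[a,b]$ into $\lceil n\delta^2\rceil$ equal parts. Define

$$I_n(\delta)=\sum_j\exp[-nK_*(t_j,\delta)],\qquad\delta_n=\inf\{\delta>0:I_n(\delta)\le1/\log n\}.$$

THEOREM 6.1. *Let $F$ be IFR, let $\alpha<a<b<\beta$, and let $r$ be continuous at each point of $[a,b]$. Then with probability one*

$$\limsup_{n\to\infty}\ \delta_n^{-1}\sup_{[a,b]}|\hat r_n-r|=1.$$

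*For every regular estimator the corresponding upper limit is at least $1$ with probability one.*

PROOF. For fixed $\delta$, continuity and compactness give $\inf_{[a,b]}K_*(t,\delta)>0$. Hence $\delta_n\to0$. By (2.3), $I_n(\delta)\ge e^{-Cn\delta^2}$ for small $\delta$, so that $n\delta_n^2\ge c\log\log n$. By convexity,

$$K(t,r(t)\pm\theta\delta)\ge\theta K(t,r(t)\pm\delta),\qquad\theta\ge1.\tag{6.1}$$

Let $\epsilon$ and $N_k$ be as in Section 4.

*Upper bound.* Write $N=N_k$, and let $n^*$ minimize $\delta_n$ on $[N_k,N_{k+1}]$. Choose $\delta\le(1+\epsilon)\delta_{n^*}$ with $I_{n^*}(\delta)\le1/\log n^*$. Use the $(n^*,\delta)$-grid, and put $\theta=1+4\epsilon$. If $\sup_{[a,b]}|\hat r_n-r|>\theta\delta$, then for some $j$

$$\hat r_n(t_{j+1})\ge r(t_j)+\theta\delta\qquad\text{or}\qquad\hat r_n(t_{j-1})\le r(t_j)-\theta\delta.$$

The mesh is at most $C/(N\delta^2)$. So (2.2) and (6.1) give

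$$NK^\pm(t_{j\pm1},\,r(t_j)\pm\theta\delta)\ge\theta NK_*(t_j,\delta)-C,$$

which is positive for large $k$. Put $\theta'=(1-\epsilon)\theta/(1+\epsilon)>1$. By Theorem 3.2, the probability that $\sup_{[a,b]}|\hat r_n-r|>\theta(1+\epsilon)\delta_n$ for some $n\in[N_k,N_{k+1}]$ is at most

$$C\sum_je^{-\theta'n^*K_*(t_j,\delta)}+CNe^{-cN}\le C(\log N)^{-\theta'}.$$

This is summable in $k$.

*Lower bound.* Put $\delta=(1-\epsilon)\delta_n$, $\omega=(\log\log n)^{1/2}$ and $d=\omega/(n\delta^2)$. Then $d\to0$. We first show that, for large $n$,

$$r(t+d)-r(t-d)\le8\delta,\qquad a\le t\le b.\tag{6.2}$$

Choose $\delta'\in[\delta_n,2\delta_n]$ with $I_n(\delta')\le1/\log n$. Each point $t$ of the $(n,\delta')$-grid has $nK_*(t,\delta')\ge\omega^2$. Let $d'$ be $d$ plus the mesh of this grid. If $|r(t\pm d')-r(t)|\ge\delta'$ for either sign, (2.2) would give $nK_*(t,\delta')\le Cnd'\delta'^2\le C\omega$. This is impossible for large $n$, and (6.2) follows since $2\delta'\le8\delta$.

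Now use the $(n,\delta)$-grid, and put $z_j=nK_*(t_j,\delta)$. Since $\delta<\delta_n$, $\sum e^{-z_j}>1/\log n$. Discard the $j$ with $z_j>2\log n$. For large $n$ the remaining sum is at least $1/(2\log n)$. For each remaining $j$ choose the sign $\pm$ which attains the minimum in $K_*$, and form the probe at $t_j$ with

$$\lambda_j=r(t_j)\pm(1-2\epsilon)\delta,\qquad u_j=t_j\mp d,\qquad\mu_j=r(t_j)\pm(1-\epsilon)\delta.$$

By (2.2), (6.1) and (6.2),

$$n|t_j-u_j|(\mu_j-\lambda_j)^2=\epsilon^2\omega,\qquad nK(u_j,\mu_j)\le(1-\epsilon)z_j+C\omega.\tag{6.3}$$

The set $\{w_j\ne0\}$ is an interval containing $t_j$. Its part on the side of $u_j$ has length $d$. On its other part, the integrand defining $K(t_j,r(t_j)\pm\delta)$ is at least $c\delta^2$. Its $F$-measure is therefore at most $C(z_j+\omega)/(n\delta^2)$. Each grid interval has $F$-measure at least $c/(n\delta^2)$.

Take the probes in order of increasing $z_j$, and retain each one whose interval misses those already retained. Every $j$ can then be assigned to a retained $i$, with $z_i\le z_j$, whose interval meets its own. For such a pair $|i-j|\le C(z_j+\omega)$. The sum of $e^{-z_j}$ over the $j$ assigned to $i$ is thus at most

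$$e^{-(1-\epsilon/4)z_i}\sum_j\exp\Big[-\frac\epsilon4\Big(\frac{|i-j|}{C}-\omega\Big)_+\Big]\le C\omega\,e^{-(1-\epsilon/4)z_i}.$$

Hence $\sum e^{-(1-\epsilon/4)z_i}\ge c/(\omega\log n)$, the sum being over retained probes.

Put $y_i=(1-\epsilon/2)z_i+C_1\omega$, with $C_1$ large. By (6.3) and disjointness, the retained probes satisfy (a)–(c) of Lemma 3.5, with $\epsilon/2$ in place of $\epsilon$. Let $\vartheta=(1-\epsilon/2)/(1-\epsilon/4)<1$. Since $\log n=e^{\omega^2}$,

$$\sigma_n\ge e^{-C_1\omega}\Big(\frac c{\omega\log n}\Big)^{\vartheta}\ge\frac1{\log n}$$

for large $n$. So with probability one the error exceeds $(1-2\epsilon)(1-\epsilon)\delta_n$ infinitely often. As in Section 5, this part of the proof applies to every regular estimator.||

**7. Some irregular cases.** We illustrate the theorems with three failure rates which do not satisfy the conditions of [7]. The symbol $\asymp$ means that a ratio is bounded away from $0$ and $\infty$.

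Suppose that on $J$ the rate $r$ is a step function with finitely many jumps, at least one of them in $[a,b]$. Then $h_n(t)\asymp d(t)+1/n$, where $d(t)$ is the distance to the nearest jump. Hence $m_n\asymp\log n$. By Theorem 4.1, $n\Delta_n/\log\log n\to1$ in probability, while its upper limit is $2$ with probability one.

Suppose next that $[0,1]\subset[a,b]$, and that on $J$ the rate $r$ is a positive constant plus the Cantor distribution function. Let $s=\log2/\log3$, and let $d(t)$ be the distance to the Cantor set. At points of that set $r(t+h)-r(t-h)\asymp h^s$. So $h_n(t)\asymp d(t)+n^{-1/(1+2s)}$. The measure of $\{d(t)<h\}$ is of order $h^{1-s}$, and hence $m_n\asymp n^{s/(1+2s)}$. By Theorem 4.1(iii),

$$n\Delta_n/\log n\to\log2/\log12\quad\text{with probability one.}$$

Finally, suppose that $r(t)=\rho+\phi(t-t_0)$ on $J$, where $a<t_0<b$, $\phi(v)=|v|^p\operatorname{sgn}v$ and $0<p<1$. Let

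$$q(v)=\int_v^\infty\big(1+\phi(v)-\phi(x)\big)_+^2\,dx,\qquad q_p=\min_vq(v).$$

The function $q$ is continuous and $q(v)\asymp(1+|v|)^{1-p}$. With $v=(t-t_0)/\delta^{1/p}$, uniformly on $[a,b]$ as $\delta\downarrow0$,

$$K(t,r(t)\pm\delta)\sim\frac{S(t)}{2r(t)}\,\delta^{2+1/p}\,q(\pm v).$$

Put $\zeta=n\delta^{2+1/p}$. For $n\delta^2\ge1$, the mesh of the $(n,\delta)$-grid in the variable $v$ is of order $1/\zeta$. Hence $I_n(\delta)$ stays away from zero for bounded $\zeta$, and $\log I_n(\delta)\sim-\zeta q_pS(t_0)/(2\rho)$ as $\delta\to0$ and $\zeta\to\infty$. Theorem 6.1 gives, with probability one,

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{p/(2p+1)}\sup_{[a,b]}|\hat r_n-r|=\Big(\frac{2\rho}{q_pS(t_0)}\Big)^{p/(2p+1)}.$$

The uniform error therefore carries only an iterated logarithm, where a bound based on the Hölder exponent alone would carry $\log n$.

## REFERENCES

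[1] Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, Lecture Notes in Math. **124** 1–27.

[2] Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17** 714–735.

[3] Csörgő, M. and Révész, P. (1979). How big are the increments of a Wiener process? *Ann. Probab.* **7** 731–737.

[4] Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.

[5] Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

[6] Dümbgen, L., Wellner, J. A., and Wolff, M. (2016). A law of the iterated logarithm for Grenander's estimator. *Stochastic Process. Appl.* **126** 3854–3864.

[7] Durot, C., Kulikov, V. N., and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

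[8] Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.* **39** 125–153.

[9] Groeneboom, P. (1985). Estimating a monotone density. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 539–555. Wadsworth.

[10] Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8** 248–251.

[11] Marshall, A. W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. *Ann. Math. Statist.* **36** 69–77.

[12] Prakasa Rao, B. L. S. (1970). Estimation for distributions with monotone failure rate. *Ann. Math. Statist.* **41** 507–519.

[13] Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Statist.* **13** 646–677.
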